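# Matching the Optimal Value of Information with a Constant Multiple of the Budget

Claude

*Autonomous unpublished manuscript*

We consider sequential Bayesian ranking and selection with independent normal beliefs and a hard measurement budget. The optimal policy solves a dynamic program that is out of reach except in very small problems, and the nonconcavity of the value of information defeats the usual greedy approximations. We show that a constant multiple of the budget overcomes both difficulties. There is an absolute constant $C$ and an explicit index policy that never spends more than $CB$ and obtains at least the full value of information of the optimal policy with budget $B$. This holds for every number of alternatives, every budget, and all prior means, prior variances, noise variances, and measurement costs. No fraction of the value is lost, and there is no additive error. In contrast, the knowledge-gradient policy and its concavified version KG(∗), given any fixed number of measurements, can obtain an arbitrarily small fraction of what the optimal policy obtains with two.

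*Key words:* value of information; Bayesian analysis; ranking and selection; index policies; sequential decision analysis

## 1. Introduction

A decision maker who must commit to one of several uncertain alternatives can usually study them first, but only up to a budget. For example:

- A drug developer screens a library of compounds and advances one. A few compounds are well understood, and most are long shots.
- An engineer compares designs by simulation, where some designs are far noisier and more expensive to simulate than others.
- An investor divides a research budget between checking the current favorite and looking for something better.

These are ranking and selection (R&S) problems. Because the optimal way to spend the budget cannot usually be computed, a heuristic is used. Its user would like to know how much more the heuristic must spend to make decisions as good as those of the optimal policy.

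The Bayesian R&S problem goes back to Raiffa and Schlaifer (1968). Its best-known sequential heuristic is the knowledge-gradient (KG) policy (Gupta and Miescke 1996, Frazier et al. 2008), which takes the measurement with the largest immediate value. The value of information is not concave (Radner and Stiglitz 1984), and Frazier and Powell (2010) show how badly this can mislead the KG policy. They study a remedy, KG(∗), that values an alternative by the best average return from a batch of measurements. They prove it optimal for a budget of one measurement and in the limit of an infinite budget. The intermediate budgets that motivate the policy are left without a guarantee.

Existing guarantees are of several kinds. Wang and Powell (2018) give a finite-budget analysis of KG that assumes a submodular value of information, which excludes increasing returns. In the budgeted learning problem (Madani et al. 2004), Guha and Munagala (2007, 2013) obtain a constant fraction of the optimal expected reward when rewards are nonnegative, and Guha (2026) raises this fraction to $0.43$. A fraction of the total reward does not control the improvement due to measurement, since it may be attainable without measuring at all. Komiyama et al. (2021) come within a factor $4.8$ of the optimal expected opportunity cost for Bernoulli alternatives, in the limit where the prior is fixed and the budget grows.

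Closest to our question is the work of Goel et al. (2010). For noise-free observations, they approach the optimal expected extreme value by enlarging the budget, by a factor that grows with the accuracy demanded and the range of the values. Comparing an algorithm with an optimum that has fewer resources is also standard in scheduling (Kalyanasundaram and Pruhs 2000). Instance-by-instance sample counts have recently been determined for the frequentist fixed-confidence problem (Aronow et al. 2026), which has a different objective and no hard budget.

We prove that in normal R&S a universal multiple of the budget recovers all of the optimal value. The guarantee applies when the budget is so small that the value of information is exponentially small, when it is so large that almost no opportunity cost remains, and everywhere between. To our knowledge, no tractable policy was previously known to have this property.

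The policy borrows several ideas. Its index is an upper confidence bound in the style of Lai (1987). Its first phase searches in order of decreasing index, as in Weitzman (1979), and we analyze that phase through a falling level and boundary crossings, as in Weber (1992) and Li et al. (2023). Its second phase puts a common price on measurement, as in Guha and Munagala (2007), and tests each alternative against a standard, as in Chick and Frazier (2012). Our main contribution is an accounting argument. It shows that what is lost on the occasions when the budget runs out is repaid by discoveries that the optimal policy misses.

Section 2 states the problem and the main theorem. Section 3 shows that KG and KG(∗) admit no such theorem. Section 4 studies one alternative measured against a standard. Section 5 treats problems in which every alternative is a long shot, and §6 reduces the general problem to that case. Proofs not given in the text are in the appendix.

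## 2. The Sequential Ranking and Selection Problem

There are $M$ alternatives with independent unknown values $\theta_i\sim\mathcal N(\mu_i,\sigma_i^2)$, where $\sigma_i\ge0$. A measurement of alternative $i$ costs $c_i>0$ and returns $\theta_i$ plus independent $\mathcal N(0,\lambda_i)$ noise, with $\lambda_i>0$ known. A policy takes measurements sequentially, possibly using randomization, and then selects an alternative $I$. Its value of information is $\mathbb E[\theta_I]-\max_i\mu_i$. Let $V^*(B)$ be the supremum of this value over policies whose total cost never exceeds $B$. The model of Frazier and Powell (2010) is the case $c_i=1$.

**THEOREM 1.** *There is an absolute constant $C$ such that, for every problem and every $B>0$, the search-and-screen policy of §6.1 never spends more than $CB$ and has value of information at least $V^*(B)$.*

Equivalently, its expected opportunity cost $\mathbb E[\max_i\theta_i-\theta_I]$ is no larger than that of any policy with budget $B$. The budget need not be known in advance.

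**COROLLARY 1.** *There is a single policy that, for every $B$, has value of information at least $V^*(B)$ if it is interrupted just before its spending would exceed $4CB$.*

PROOF. Run the search-and-screen policy afresh for each of the budgets $B_k=2^k\min_ic_i$, $k=0,1,\dots$, and select using all the data. If $B<B_0$, then $V^*(B)=0$. Otherwise, the execution with $B\le B_k<2B$ is complete after total spending of at most $2CB_k$. $\square$

We now fix notation. An alternative with $\sigma_i=0$ or $c_i>B$ is never measured. For every other alternative, let $N_i$ be the smallest power of two that is at least $B/c_i$, and let $L_i=4N_i$. We say that a measurement of $i$ has *duration* $1/L_i$. Because $4B/L_i\le c_i<8B/L_i$, a policy with budget $B$ has total duration at most $1/4$, and a policy with total duration $T$ spends at most $8TB$.

To compare policies, we give each alternative one stream of observations, which every policy reads in order. Let $\mu_i(k)$ be the posterior mean after $k$ entries. It is a martingale with independent normal increments. The number $\nu_i$ of entries that a policy reads is a stopping time for stream $i$, once the other streams and the policy's randomization are regarded as known. We always allow stopping times to use such independent information. Given a policy's history, the unread parts of the streams are independent and have their posterior predictive distributions.

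We write $\Phi$ and $\varphi$ for the standard normal distribution and density, and $f(z)=z\Phi(z)+\varphi(z)$. The relation $X\lesssim Y$ means that $X$ is at most an absolute constant times $Y$. The policy uses four absolute constants, chosen in the order $T_1,A,T_2,T_3$, with $A\ge100$. Implied constants do not depend on these four, except that in §6 and its proofs they may depend on $A$.

## 3. A Paradox in Valuing Alternatives Separately

Suppose that costs are $1$. Call a policy *KG-like* if it always measures an alternative with the largest factor and finally selects the largest posterior mean. The factor may be any number between the current value of one measurement of that alternative and the current value of perfect information about that alternative alone. Both KG and KG(∗) are KG-like. So is the version of KG(∗) that replaces fixed batches with optimal stopping rules.

**THEOREM 2.** *For every integer $n$ and every $\epsilon>0$, there is a problem on which every KG-like policy with $n$ measurements has value of information less than $\epsilon V^*(2)$.*

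The cause is the superadditivity noted by Howard (1966). Measuring both the leader and the runner-up can be worth far more than perfect information about either one. Concavifying each alternative's value curve does not reveal this.

## 4. Measuring One Alternative against a Standard

Fix one alternative and drop its subscript. Let its current belief have mean $\mu$ and variance $\lambda/m$, so that each measurement adds one to $m$. Let $\bar m=\min(m,L)$, and let $z(m)$ be the solution in $[3,\infty)$ of

$$e^{z^2/2}\left(z+\frac{\bar m}{z}\right)=AL.\tag{1}$$

The left side is increasing on $[3,\infty)$ and is less than $100L$ at $z=3$, so there is exactly one solution. Define the *bonus* and the *index* of the alternative by

$$\beta(m)=\frac{z(m)\sqrt{\lambda\bar m}}{m},\qquad U=\mu+\beta(m).$$

We call the alternative a *long shot* against the standard $x$ if $U\le x$.

For a long shot, let $\varsigma^2=\lambda L/(m(m+L))$ be the variance of $\mu(L)$, and set

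$$\zeta=\frac{x-\mu}{\varsigma},\qquad u=\varsigma f(-\zeta),\qquad p=\Phi(-\zeta),\qquad a=\frac{\bar m}{\zeta^2},\qquad b=1+a.$$

Here $u=\mathbb E(\mu(L)-x)^+$ is the value of $L$ measurements, and $p$ is the probability that they overturn the standard. Because $\varsigma\le\sqrt{\lambda\bar m}/m$, we have $\zeta\ge z(m)\ge3$. Then $p\le\varphi(\zeta)/\zeta$ and (1) give

$$p\le \frac{b}{AL}.\tag{2}$$

Let $u(k)$ be the conditional expectation of $(\mu(L)-x)^+$ after $k$ measurements.

**PROPOSITION 1.** *The following hold for a long shot.*

(a) *For every stopping time $\nu\le L$,*
$$\mathbb E(\mu(\nu)-x)^+\lesssim \frac ub\,\mathbb E\nu,\qquad \mathbb P\{\mu(\nu)>x\}\lesssim\frac pb\,\mathbb E\nu.$$

(b) *For $1\le k\le L/2$, with probability at least $7/8$, $\ \max_{j\le k}\log(u/u(j))\lesssim1+k/a$.*

(c) *For $\ell>0$, let $\tau$ be the first $k$ with $u(k)\le ue^{-\ell}$, or $L$ if there is none. Then $\mathbb E\tau\lesssim b+a\ell$.*

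Parts (a) and (c), with $\ell=\log2$, show that $u/b$ is, up to constants, the best value per measurement that sequential sampling can obtain. It is the sequential counterpart of the KG(∗) factor. Part (b) says that the value left unexplored cannot be driven down faster than in (c).

## 5. The Long-Shot Case

Suppose that a sure reward $x$ is available and that every alternative is a long shot against it. Let $\gamma_i=u_iL_i/b_i$, which measures value per unit of duration. For a price $0<\gamma\le\gamma_i$, define

$$\ell_i=\log(\gamma_i/\gamma),\qquad t_i=\min\{1,(b_i+a_i\ell_i)/L_i\}.$$

Note that $b_i/L_i\le t_i$, because $b_i\le1+L_i/9\le L_i$.

If there are at most $T_1$ alternatives, the *screening policy* measures each alternative $L_i$ times. Otherwise it proceeds as follows.

1. Lower the price $\gamma$ from infinity, admitting alternatives to a set $S$ one at a time as $\gamma$ reaches $\gamma_i$. Stop as soon as $\sum_{i\in S}t_i\ge T_1$. Then $\sum_{i\in S}t_i\le T_1+1$, and $\gamma_i\le\gamma$ outside $S$. Ignore the alternatives outside $S$.
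2. For $i\in S$, set $h_i=\gamma b_i/(L_iT_1)$. Let $\tau_i$ be the first $k$ with $u_i(k)\le h_i$, or $L_i$ if there is none.
3. Measure in stages $j=j_0,j_0-1,\dots,0$, where $2^{j_0}=\max_{i\in S}L_i$. In stage $j$, bring each $i\in S$ up to $\min(\tau_i,n_{ij})$ measurements, where $n_{ij}=\max(1,2^{-j}L_i)$. Halt before any measurement that would take the total duration above $T_2$.

**THEOREM 3.** *There are absolute constants $T_1$ and $T_2\ge T_1+1$ such that the following holds whenever $A\ge16(T_1+1)$. Let a rival policy take $\nu_i$ measurements of each long shot $i$, where always $\nu_i\le L_i/2$ and $\sum_i\nu_i/L_i\le1$. Then the expected maximum of $x$ and the posterior means is at least as large under the screening policy as under the rival.*

The proof first shows that complete measurement of $S$ beats the rival by a positive margin. It then uses the concavity of the predictive standard deviation and the convexity of the expected maximum, the two properties whose conflict makes the value of information nonconcave. Together they show that halting after stage $j$ forfeits at most a constant times $2^j$ margins. Such a halt has probability doubly exponentially small in $j$.

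## 6. The General Case

In general there is no sure reward, and many alternatives may be serious contenders. We therefore precede screening with a search for a standard.

### 6.1. The Search-and-Screen Policy

Call alternative $i$ *finished* when it has been measured $2N_i$ times, and let $R_i=\mu_i(2N_i)$. Alternatives that are never measured because $\sigma_i=0$ or $c_i>B$ are finished from the start, with $R_i=\mu_i$. The index of a finished alternative is $R_i$. The index of an unfinished one is the $U$ of §4, computed from its current posterior.

A *step* on an unfinished alternative takes one measurement if it has had fewer than $N_i$. If it has had exactly $N_i$, the step takes $N_i$ more and finishes it. The policy is as follows.

1. **Search.** Stop searching if a finished alternative has the largest index, or if the duration so far is at least $T_3$. Otherwise begin a *run*. Choose an alternative with the largest index, and call this index the *level* of the run. Take steps on that alternative until a step finishes it or leaves its index at or below the level. Repeat.
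2. **Secure a fallback.** Let $x$ be the largest index and $\mathcal F$ the history when the search stops. Finish an alternative attaining
$$D=\min_i\mathbb E[(x-R_i)^+\mid\mathcal F].$$
Let $y$ be the largest $R_i$ among the finished alternatives.
3. **Screen.** Every unfinished alternative is now a long shot against $\max(x,y)$. Apply the screening policy to these alternatives, with this standard and their current posteriors.
4. **Select** the alternative with the largest posterior mean.

Each run, and the fallback, has duration at most $1/2$. The total duration is therefore at most $T_3+1+T_2$.

The policy solves no dynamic program. The search needs a priority queue and one solution of the scalar equation (1) per index. The price is found by sorting, because $\sum t_i$ is piecewise linear in $\log\gamma$ with at most $2M$ breakpoints.

### 6.2. Paying for an Unsuccessful Search

The search may stop with $y<x$. Screening then uses a standard that no finished alternative attains, and we must account for the shortfall $D$. To do so we split runs into smaller pieces.

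Consider an unfinished alternative with index $U$ and bonus $\Delta=\beta(m)$, and let $s=\Delta/z(m)^2$. An *excursion* takes steps until one finishes the alternative or leaves its index at or below $U$. Let $\bar\tau$ be its duration. Let $\beta'$ be the bonus at its end, with $\beta'=0$ if the alternative is finished, and define

$$d=\mathbb E[(U-R)^+\mid\text{observations to the end of the excursion}]+\beta'.$$

The excursion *succeeds* if it finishes the alternative with $R\ge U+s$.

**PROPOSITION 2.** *There is an absolute constant $C_*$ such that, for each starting state, some $q>0$ satisfies the following.*

(a) $\mathbb E\bar\tau\lesssim q$, $\ \mathbb E[\bar\tau d]\lesssim\Delta q$, *and* $\mathbb E[\bar\tau^2d]\lesssim sq$.

(b) *The excursion succeeds with probability $\gtrsim q$.*

(c) $\mathbb P\{d\le\epsilon/2\}\gtrsim q\epsilon/s$ *whenever* $C_*s\le\epsilon\le\Delta$.

When $s$ is large, a success is valuable. When $s$ is small, near misses are common and provide a good fallback. The next result makes this tradeoff precise.

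Fix a policy with budget $B$, and let $I$ be its selection. Extend it by finishing $I$ after selecting it, and call the extended policy the *rival*. The rival has duration at most $3/4$. It measures each $i\ne I$ at most $N_i$ times, and $\mathbb ER_I=\mathbb E\theta_I$.

**PROPOSITION 3.** *If $A$ and then $T_3$ are sufficiently large absolute constants, then $\mathbb ED\le\mathbb E(y-R_I)^+$.*

### 6.3. Proof of the Main Theorem

PROOF OF THEOREM 1. The policy spends at most $8(T_3+1+T_2)B$.

Condition on the history before screening. Replay the rival, using stored observations when they exist and new ones otherwise. It needs no new observations of finished alternatives, and its new observations satisfy the constraints of Theorem 3. If $I$ is finished, then $R_I\le y$. If not, the replay leaves $I$ with posterior mean $R_I$.

By Theorem 3, the expected maximum of $\max(x,y)$ and our final posterior means is at least $\mathbb E\max(y,R_I)$. Replacing $\max(x,y)$ with the available reward $y$ loses at most $(x-y)^+$, and $\mathbb E(x-y)^+\le\mathbb ED$ by the choice of fallback. Our expected reward is therefore at least

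$$\mathbb E\max(y,R_I)-\mathbb ED=\mathbb E\theta_I+\mathbb E(y-R_I)^+-\mathbb ED\ge\mathbb E\theta_I,$$

by Proposition 3. Taking the supremum over policies with budget $B$ completes the proof. $\square$

## 7. Conclusion

Nonconcavity can make natural measurement policies arbitrarily inefficient, and concavifying one alternative at a time does not repair them. We have shown that an explicit policy nevertheless needs only a constant multiple of the budget to match the optimal one, on every problem with independent normal beliefs.

We have not optimized this constant, and the value implied by the proof is far too large to guide the tuning of the policy. Finding the smallest constant that a tractable policy can attain remains open. Our argument also relies on normality and independence, and we make no claim for other beliefs.

## Appendix. Proofs

### Preliminary Estimates

In proofs about a single alternative we rescale so that $\lambda=1$. We use the following standard facts.

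The functions $\psi(t)=\Phi(-t)$ and $\psi(t)=f(-t)$ are log-concave on $\mathbb R$. By the usual bounds on Mills' ratio, both satisfy

$$t\le-\psi'(t)/\psi(t)\le2t\qquad(t\ge3).\tag{3}$$

Lévy's inequality states that partial sums $S_j$ of independent symmetric variables satisfy $\mathbb P\{\max_{j\le k}S_j\ge t\}\le2\mathbb P\{S_k\ge t\}$ for $t>0$. The association inequality states that the probability of an intersection of events, each increasing in the same independent variables, is at least the product of their probabilities (Esary et al. 1967).

**LEMMA 1.** *Let $W_j$ be a random walk with standard normal steps and $W_0=0$.*

(a) $\mathbb P\{W_j>0,\ 1\le j\le k\}\gtrsim(k+1)^{-1/2}$.

(b) *For $v>0$,* $\mathbb P\{W_j+jv>0\text{ for all }j\ge1\}\gtrsim\min(1,v)$.

(c) *For all real $v',v$,* $\mathbb P\{W_j+jv'>0,\ 1\le j\le k\mid W_k+kv'=kv\}\lesssim v^++k^{-1/2}$.

PROOF. Let $P_k(v)=\mathbb P\{W_j+jv>0,\ 1\le j\le k\}$. The Sparre Andersen identity (Feller 1971, §XII.7) states that

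$$\sum_{k\ge0}r^kP_k(v)=\exp\Big(\sum_{j\ge1}r^j\Phi(v\sqrt j)/j\Big),\qquad0<r<1.$$

At $v=0$ this gives $P_k(0)=\binom{2k}k4^{-k}$, which proves (a).

For (b), require $W_1\ge1$. By the maximal inequality for the martingale $e^{-2v(W_j+jv)}$, the drifting walk later falls by $1$ with probability at most $e^{-2v}$.

For (c), take $r=e^{-1/k}$ and $v=k^{-1/2}$ in the identity. Since $\Phi(v\sqrt j)\le\frac12+v\sqrt j$, the right side is at most $(1-r)^{-1/2}e^{\sqrt\pi}$. The left side is at least $kP_k(v)/e$. Hence $P_k(v)\lesssim k^{-1/2}$ for all $v\le k^{-1/2}$. For $k^{-1/2}<v\le1$, apply this with $\lfloor v^{-2}\rfloor$ in place of $k$. Thus $P_k(v)\lesssim v^++k^{-1/2}$ for every $v$. The conditional probability in (c) concerns a Gaussian bridge plus the line $jv$. It does not depend on $v'$ and is nondecreasing in $v$. Since $\mathbb P\{W_k\ge0\}=1/2$, it is at most $2P_k(v)$. $\square$

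**LEMMA 2.** *Let $w(m)=m\beta(m)=z(m)\sqrt{\bar m}$. Then $w$ is nondecreasing and $\beta$ is decreasing. For $k\ge0$,*

$$w(m+k)-w(m)\le\beta(m)\min\{k/2,\sqrt{mk}\}.$$

*If $m\le L/2$, then also $w(m+k)-w(m)\ge k\beta(m+k)/5$.*

PROOF. For $m<L$, the logarithm of the left side of (1) has derivative at least $z-1/z$ in $z$, and derivative $1/(z^2+m)$ in $m$. Thus $0\le-mz'/z\le1/(z^2-1)\le1/8$. It follows that $mw'/w\in[3/8,1/2]$ on $(0,L)$, while $w$ is constant on $[L,\infty)$. This gives the monotonicity statements and $w(m+k)\le w(m)\sqrt{1+k/m}$, which implies the upper bound.

Now let $m\le L/2$. For $k\le m$ we have $w(m)/w(m+k)\le(m/(m+k))^{3/8}\le1-\frac38\frac k{m+k}$. For $k>m$ this ratio is at most $2^{-3/8}<4/5$. Either inequality gives the lower bound. $\square$

### Proof of Theorem 2

Let $\theta_1\sim\mathcal N(0,1)$ and $\theta_2\sim\mathcal N(-\Delta,1)$. Add $n$ decoys with prior $\mathcal N(-9.5\Delta,100)$. Set $\lambda_i=\sigma_i^2/99$, so that $\mu_i(1)$ has variance $0.99\sigma_i^2$. The following estimates hold for large $\Delta$.

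Measuring alternatives 1 and 2 once each shows that

$$V^*(2)\ge\sqrt{1.98}\,f(-\Delta/\sqrt{1.98})\ge e^{-0.26\Delta^2}.$$

Let $E$ be the event that some decoy has $\mu_i(k)\ge-\Delta$ for some $k\le n$. Lévy's inequality gives $\mathbb P(E)\le2n\Phi(-0.85\Delta)\le e^{-0.36\Delta^2}$.

Outside $E$, a KG-like policy measures only decoys. Indeed, as long as it has done so, alternatives 1 and 2 have factors at most $f(-\Delta)\le e^{-\Delta^2/2}$. Meanwhile an unmeasured decoy remains, with factor at least $\sqrt{99}\,f(-9.5\Delta/\sqrt{99})\ge e^{-0.46\Delta^2}$.

The policy therefore selects alternative 1 outside $E$. By Hölder's inequality its value of information is at most

$$\mathbb E\big[(\max_i\theta_i-\theta_1)\mathbf 1_E\big]\le\big\|\max_i\theta_i-\theta_1\big\|_{10}\;e^{-0.324\Delta^2}.$$

The norm is bounded as $\Delta\to\infty$, and the theorem follows. $\square$

### Proof of Proposition 1

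After $k$ measurements, $\mu(L)$ has conditional variance $\varsigma_k^2=(m+k)^{-1}-(m+L)^{-1}$. For $k<L$, let

$$\eta_k=\frac{\varsigma^2}{\varsigma_k^2}-1=\frac{k(L+m)}{m(L-k)}.$$

Then $\operatorname{Var}\mu(k)=\eta_k\varsigma_k^2$ and $\eta_k\ge k/\bar m$. For $k\le L/2$ we also have $\eta_k\le4k/\bar m$.

*Part (a).* Let $Q(k)$ be either $u(k)$ or the conditional probability that $\mu(L)>x$. Both are martingales. The first is at least $(\mu(k)-x)^+$, and the second is at least $1/2$ when $\mu(k)>x$. It is therefore enough to show

$$\mathbb E\big[Q(\nu)\mathbf 1_{\{\mu(\nu)>x\}}\big]\lesssim Q(0)\,\mathbb E\nu/b.\tag{4}$$

If $a<1$, the left side is at most $Q(0)\mathbb P\{\nu\ge1\}$, which suffices. Otherwise let $k_0=\lfloor a\rfloor\ge b/3$.

Let $\psi$ be the function in (3) corresponding to $Q$. Put $\kappa=-\psi'(\zeta)/\psi(\zeta)\in[\zeta,2\zeta]$ and $Y_k=\kappa(\mu(k)-\mu)/\varsigma$. Using $\varsigma_k\le\varsigma$ and then log-concavity,

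$$\frac{Q(k)}{Q(0)}\le\frac{2\psi((x-\mu(k))/\varsigma)}{\psi(\zeta)}\le2e^{Y_k}.$$

The increments of $Y$ are independent centered normals. Their variances $v_k$ decrease in $k$, so $v_k\le4\zeta^2\eta_1\le16/k_0$.

Let $\chi(t)=e^t-1-t\ge0$, which satisfies $e^t\le2\chi(t)+2$, and let $\chi_k=\mathbb E\chi(Y_{\nu\wedge k})$. Then

$$\chi_{k+1}-\chi_k=(e^{v_k/2}-1)\,\mathbb E\big[e^{Y_k}\mathbf 1_{\{\nu>k\}}\big]\lesssim\frac{\chi_k+\mathbb P\{\nu>k\}}{k_0}.$$

Iterating from $\chi_0=0$ gives $\chi_{k_0}\lesssim\mathbb E\nu/k_0$.

Finally, $\mu(k)>x$ implies $Y_k\ge9$. By optional stopping, the left side of (4) is at most

$$\mathbb E\big[Q(\nu\wedge k_0)\mathbf 1_{\{\nu>k_0\text{ or }Y_{\nu\wedge k_0}\ge9\}}\big]\lesssim Q(0)\big(\chi_{k_0}+\mathbb P\{\nu>k_0\}\big)\lesssim Q(0)\,\mathbb E\nu/k_0.$$

*Part (b).* With probability at least $1-2\Phi(-2)>7/8$, we have $\mu(j)\ge\mu-2\sqrt{\eta_k}\,\varsigma_k$ for all $j\le k$. On this event $u(j)\ge\varsigma_kf(-\zeta')$, where $\zeta'=\zeta\sqrt{1+\eta_k}+2\sqrt{\eta_k}$. By (3),

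$$\log(u/u(j))\le\eta_k/2+\zeta'^2-\zeta^2\lesssim1+\zeta^2\eta_k\lesssim1+k/a.$$

*Part (c).* Let $\alpha=2\ell/\zeta^2$ and $1\le k<L$. By (3), $u(k)>ue^{-\ell}$ implies $(x-\mu(k))/\varsigma_k<\zeta\sqrt{1+\alpha}$. The left side is normal with mean $\zeta\sqrt{1+\eta_k}$ and variance $\eta_k$. The function

$$\omega(\eta)=\frac{\sqrt{1+\eta}-\sqrt{1+\alpha}}{\sqrt\eta}$$

is increasing, so $\mathbb P\{\tau>k\}\le\Phi(-\zeta\omega(k/\bar m))$. Moreover, $\omega(\eta)\ge1-\sqrt{(1+\alpha)/\eta}$ always, and $\omega(\eta)\ge\frac14\min(1,\sqrt\eta)$ when $\eta\ge4\alpha$.

We now sum over $k$. The terms with $0\le k\le4\alpha\bar m=8a\ell$ contribute at most $1+8a\ell$. The remaining terms fall into three groups.

- Those with $k\le\bar m$ contribute at most $\sum_{k\ge1}e^{-k/(32a)}\lesssim a$.
- Those with $\bar m<k\le\bar m(1+\alpha)\zeta^4$ contribute at most $a(1+\alpha)\zeta^6e^{-\zeta^2/32}\lesssim a(1+\ell)$.
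- Each later term is at most $\Phi(-\zeta+1/\zeta)\lesssim p$, and $Lp\le b$ by (2). $\square$

### Proof of Theorem 3

If there are at most $T_1$ alternatives, screening observes everything that the rival does, and the result follows from Jensen's inequality. Assume that there are more.

Represent the standard by an alternative $0$ with $\mu_0(\cdot)\equiv x$, and write $\mu_i^*=\mu_i(L_i)$. Let $V$ be the rival's expected maximum. With maxima over $S\cup\{0\}$, define

$$F=\mathbb E\max_i\mu_i^*,\qquad F'=\mathbb E\max_i\mu_i(L_i/2),\qquad V_S=\mathbb E\max_i\mu_i(\nu_i).$$

Jensen's inequality, and Proposition 1(a) applied outside $S$, give

$$V_S\le F',\qquad V\le V_S+C_0\gamma\tag{5}$$

for an absolute constant $C_0$. Say that $i$ *crosses* if $\mu_i(k)>x$ for some $k\le L_i$. By Lévy's inequality and (2),

$$\mathbb P\{\text{some }i\in S\text{ crosses}\}\le2(T_1+1)/A\le1/8.\tag{6}$$

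*Step 1: the margin.* Let $\Omega_i$ be the event that no member of $S$ other than $i$ crosses. Apply Jensen's inequality on the event that $\mu_i(\nu_i)>x$ for some $i\in S$. On the complementary event, retain only the outcomes in which exactly one member of $S$ crosses. This gives

$$F-V_S\ge\sum_{i\in S}\mathbb E\big[(\mu_i^*-x)^+\mathbf 1_{\{\mu_i(\nu_i)\le x\}}\mathbf 1_{\Omega_i}\big]=\sum_{i\in S}\mathbb E\big[u_i(\nu_i)\mathbf 1_{\{\mu_i(\nu_i)\le x\}}\mathbf 1_{\Omega_i}\big].\tag{7}$$

The equality is optional stopping, since $\Omega_i$ depends only on the other streams.

Let $C_1\ge4$ be a large absolute constant, and consider an $i$ with $C_1\mathbb E\nu_i<L_it_i$. Put $k=\lfloor2\mathbb E\nu_i\rfloor\le L_i/2$, so that $\mathbb P\{\nu_i\le k\}\ge1/2$. If $k=0$, then (6) shows that the $i$th term of (7) is at least $u_i/4$.

If $k\ge1$, then $2\le L_it_i\le1+a_i(1+\ell_i)$, and so $k/a_i\le4(1+\ell_i)/C_1$. With probability at least $1/4$, we have $\nu_i\le k$, no member of $S$ crosses, and the event in Proposition 1(b) occurs.

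For $C_1$ large enough, the $i$th term is therefore, in both cases,

$$\gtrsim u_ie^{-\ell_i/2}=\gamma(b_i/L_i)e^{\ell_i/2}\ge\gamma t_i/2.$$

The alternatives with $C_1\mathbb E\nu_i\ge L_it_i$ have $\sum t_i\le C_1$. Hence $F-V_S\gtrsim\gamma(T_1-C_1)$.

By (5), we can fix $T_1\ge2$ so large that the margin $G=F-V$ is at least $(C_0+4)\gamma$. With $h=\sum_{i\in S}h_i$, it follows that

$$h\le2\gamma\le G/2,\qquad F-F'\le G+C_0\gamma\le2G.\tag{8}$$

It remains to show that screening obtains at least $F-G$.

*Step 2: selecting after stage $j$.* Let $S_j$ consist of $0$ and those $i\in S$ with $u_i(k)>h_i$ for all $k\le n_{ij}$. Let $J$ maximize $\mu_i(n_{ij})$ over $S_j$, and put

$$\Gamma_j=\max_{i\in S_j}\mu_i^*-\mu_J^*\ge0.$$

These quantities are defined from the streams, whether or not stage $j$ is reached. Note that $\Gamma_0=0$ and $S_0\subseteq S_j$. Optional stopping gives $\mathbb E[(\mu_i^*-x)^+\mathbf 1_{\{i\notin S_0\}}]\le h_i$.

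Let $j^*$ be the last completed stage. Stage $j_0$ is always completed, because its duration is at most $T_1+1$. Screening does at least as well as selecting the $J$ of stage $j^*$. It therefore obtains at least

$$F-h-\sum_{j\ge1}\mathbb E\big[\Gamma_j\mathbf 1_{\{j^*=j\}}\big].\tag{9}$$

Fix $j\ge1$, and condition on the first $n_{ij}\le L_i/2$ entries of each stream. Let $\tilde\sigma_i$ and $\tilde\sigma_i'$ be the conditional standard deviations of $\mu_i(L_i)$ and $\mu_i(L_i/2)$. Dropping subscripts,

$$\frac{\tilde\sigma'^2}{\tilde\sigma^2}=\frac{(L/2-n)(m+L)}{(L-n)(m+L/2)}\le\frac{L-2n}{L-n}\le1-2^{-j}.$$

As in Frazier and Powell (2010), consider the function

$$g(s)=\mathbb E\max_{i\in S_j}\big(\mu_i(n_{ij})+s_iZ_i\big)-\max_{i\in S_j}\mu_i(n_{ij}),$$

where the $Z_i$ are independent standard normals and $s_0=0$. It is convex, is nondecreasing in each $s_i\ge0$, and vanishes at $0$. Thus $g(\tilde\sigma')\le(1-2^{-j-1})g(\tilde\sigma)$, which rearranges to $g(\tilde\sigma)\le2^{j+1}(g(\tilde\sigma)-g(\tilde\sigma'))$.

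We now take expectations. We have $\mathbb Eg(\tilde\sigma)=\mathbb E\Gamma_j$ and $\mathbb E\max_{S_j}\mu_i^*\le F$. Also $\mathbb E\max_{S_j}\mu_i(L_i/2)\ge F'-h$, because $(\mu_i(L_i/2)-x)^+\le u_i(L_i/2)$ and $\mathbb E[u_i(L_i/2)\mathbf 1_{\{i\notin S_j\}}]\le h_i$. By (8),

$$\mathbb E\Gamma_j\le2^{j+1}(F-F'+h)\le5\cdot2^jG.\tag{10}$$

*Step 3: separating the error from the halt.* For distinct $i,i'\in S\cup\{0\}$, let $\Gamma^{ii'}$ equal $\mu_i^*-\mu_{i'}^*$ on the event

$$i,i'\in S_j,\qquad\mu_i^*\ge\max(x,\mu_{i'}^*),\qquad\mu_{i'}(n_{i'j})\ge\max(x,\mu_i(n_{ij})),$$

and zero elsewhere. It depends only on streams $i$ and $i'$, and $\Gamma_j\le\sum_{i,i'}\Gamma^{ii'}$.

If $\Gamma^{ii'}>0$ and no other member of $S$ crosses, then almost surely $i$ and $i'$ are the two maximizers that define $\Gamma_j$. These events are disjoint for different pairs. Independence and (6) therefore give

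$$\sum_{i,i'}\mathbb E\Gamma^{ii'}\le2\,\mathbb E\Gamma_j.\tag{11}$$

Since $h_l=u_le^{-\ell_l}/T_1$, Proposition 1(c) and $\tau_l\le L_l$ give $\mathbb E\tau_l\lesssim(1+\log T_1)L_lt_l$. Thus $\sum_{l\in S}\mathbb E\tau_l/L_l\le C_2$ for an absolute constant $C_2\ge1$. Put $T'=10eC_2$ and $T_2=T'+T_1+3$.

The variables $\xi_l=(\min(\tau_l,n_{l,j-1})-1)/L_l$ are independent and lie in $[0,2^{1-j}]$. If $j^*=j$, then completing stage $j-1$ would require duration above $T_2$, so $\sum_{l\ne i,i'}\xi_l>T'$ for every pair $i,i'$. This last event is independent of $\Gamma^{ii'}$. By the Chernoff bound, its probability is at most

$$(eC_2/T')^{T'2^{j-1}}\le10^{-2^j}.$$

Combining this with (8)–(11), screening obtains at least

$$F-G\Big(\frac12+10\sum_{j\ge1}2^j10^{-2^j}\Big)\ge F-G=V.\qquad\square$$

### Proof of Proposition 2

Suppose the alternative has already been measured $n\le N$ times, so that $m>n$. Let $H=N-n$ be the number of single-measurement steps remaining, and let $K=H+N$. Write $z=z(m)$ and $\tau=L\bar\tau$. We count measurements from the start of the excursion.

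Let $\delta=\theta-U\sim\mathcal N(-\Delta,1/m)$, and let $W_k$ be the sum of the next $k$ noise terms, which is independent of $\delta$. After $k\le H$ measurements, the index equals $U+X_k/(m+k)$, where

$$X_k=k\delta+W_k+w(m+k)-w(m).$$

Thus $\tau$ is the first $k\in[1,H]$ with $X_k\le0$, and $\tau=K$ if there is none. Moreover,

$$R-U=\frac{K\delta+W_K-w(m)}{m+K},\qquad\mathbb E\tau=\sum_{0\le k<H}\mathbb P\{\tau>k\}+N\,\mathbb P\{\tau>H\}.\tag{12}$$

For $1\le k\le H$, write $\delta+W_k/k=-\Delta+\rho_kZ$, where $\rho_k^2=1/m+1/k$ and $Z$ is standard normal. By Lemma 2, $\tau>k$ implies both that $W_j+j(\delta+\Delta/2)>0$ for all $1\le j\le k$ and that

$$Z>\alpha_k,\qquad\text{where }\alpha_k=(\Delta/\rho_k)\max\{1/2,\,1-\sqrt{m/k}\}.$$

Given $\delta$ and $W_k$, Lemma 1(c) bounds the probability of the first condition by a constant times $\rho_k(1+Z^+)$. Hence

$$\mathbb P\{\tau>k\}\lesssim\min\{\Phi(-\alpha_k),\ \rho_ke^{-\alpha_k^2/2}\}.\tag{13}$$

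*Case 1: $m>N/2$.* Here (1) gives $z\lesssim1$, so $\Delta\lesssim s$. Part (c) is then vacuous for $C_*$ large enough. Set $q=(H+1)^{-1/2}$. Since $\rho_k\lesssim k^{-1/2}$, (12) and (13) give $\mathbb E\tau\lesssim Lq$.

The excursion succeeds if $\delta\ge0$, if $W_k>0$ for $1\le k\le H$, and if $W_K\ge w(m)+(m+K)s$. The first event has probability at least $\Phi(-z)\gtrsim1$. The second has probability $\gtrsim q$ by Lemma 1(a). The third has probability $\gtrsim1$, because its threshold is $\lesssim\sqrt L$ and $K\ge L/4$. The association inequality gives (b).

*Case 2: $m\le N/2$.* Now $H\ge N/2$, $\Delta=z/\sqrt m$, and $s=1/(z\sqrt m)$. Set $q=\min(1,\Delta)\Phi(-z)$. From (1) we have $z^2\lesssim L$ and $mz^2\lesssim L$. From (1) and (3) we have $L\Phi(-z)\gtrsim1+\Delta^{-2}$. Consequently

$$1+1/\Delta\lesssim Lq,\qquad\Delta+w(L)\lesssim Ls,\tag{14}$$

where the second bound uses $\Delta=z^2s$, $w(L)\lesssim\sqrt L$, and $1/s\lesssim\sqrt L$.

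We sum (13) over three ranges of $k$.

- For $k\le m$, the terms are $\lesssim k^{-1/2}e^{-k\Delta^2/16}$, and their sum is $\lesssim1/\Delta$.
- For $m<k\le mz^4$, they are $\lesssim m^{-1/2}e^{-z^2/16}$, and their sum is $\lesssim\sqrt m/z=1/\Delta$.
- For $k>mz^4$, we have $\alpha_k\ge z-2/z$, so each term is $\lesssim q$.

By monotonicity, $N\,\mathbb P\{\tau>H\}\le2\sum_{k=1}^H\mathbb P\{\tau>k\}$. Thus (12) and (14) give $\mathbb E\tau\lesssim Lq$.

For the lower bounds, let $m_j=2^{-j-1}N$ for $0\le j\le\log_2N$. Let $E$ be the intersection of the increasing events

$$\{W_K\ge0\},\qquad\{W_k>-k\Delta/20,\ 1\le k\le H\},\qquad\Big\{\min_{k\le2m_j}W_k>-w(m_j)/20\Big\}\ \text{ for all }j.$$

By Lévy's inequality, the $j$th event of the last family has probability at least $1-2\Phi(-z(m_j)/29)$. Since $m_j\ge1/2$, (1) gives $z(m_j)e^{z(m_j)^2/2}\ge AL/(3m_j)\ge2^j$. Hence $z(m_j)^2\ge\max(9,j\log2)$, and the product of these probabilities is bounded below by a positive absolute constant. Lemma 1(b) and the association inequality give $\mathbb P(E)\gtrsim\min(1,\Delta)$.

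We have $k\beta(m+k)\ge k\Delta/2$ for $k\le m$, and $k\beta(m+k)\ge w(k)/2$ for $k>m$. On $E$ it follows that $W_k>-k\beta(m+k)/10$ for $1\le k\le H$. Lemma 2 then gives

$$X_k>k\delta+k\beta(m+k)/10\qquad(1\le k\le H).\tag{15}$$

Suppose that $E$ occurs and $\delta\ge C_3s$, where $C_3$ is a large constant. By (15) the alternative is finished. By (12) and $w(m)\le w(L)\lesssim Ls$, we have $R\ge U+s$. Also $\mathbb P\{\delta\ge C_3s\}=\Phi(-z-C_3/z)\gtrsim\Phi(-z)$ by (3). This proves (b).

Next let $s\le r\le\Delta$. The density of $\delta$ decreases on $[-r,0]$, so

$$\mathbb P\{\delta\ge-r\}\ge r\sqrt m\,\varphi(z)\ge(r/s)\Phi(-z).$$

Suppose that $E$ occurs and $\delta\ge-r$. If $\tau\le H$, then (15) and $X_\tau\le0$ give $\beta'\le10r$ and $U-\mu(\tau)=\beta'-X_\tau/(m+\tau)\le11r$. The conditional standard deviation of $R$ never exceeds the current bonus, so $d\le31r$. If $\tau=K$, then (12) gives $d\le r+w(m)/N\lesssim r$.

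Thus $\mathbb P\{d\le C_4r\}\gtrsim qr/s$ for a constant $C_4\ge1$. Taking $r=\epsilon/(2C_4)$ and $C_*\ge2C_4$ proves (c).

*The remaining moments.* In either case, on $\{\tau>k\}$ with $k\le H$ we have $U-\mu(k)\le\beta(m+k)$. The conditional expectation of $d$ at that point is therefore at most $3\beta(m+k)$. For $H\le k<K$, the event $\{\tau>k\}$ equals $\{\tau>H\}$. Hence

$$\mathbb E\big[d\,\mathbf 1_{\{\tau>k\}}\big]\le3\beta(m+k\wedge H)\,\mathbb P\{\tau>k\}\qquad(0\le k<K).$$

Summing gives $\mathbb E[\tau d]\le3\Delta\,\mathbb E\tau$.

We also have $(2k+1)\beta(m+k\wedge H)\lesssim Ls$. In Case 1 this holds because $\Delta\lesssim s$. In Case 2 it follows from (14), since $k\le3(k\wedge H)$ and $j\beta(m+j)\le w(L)$ for every $j$. Summing with weights $2k+1$ gives $\mathbb E[\tau^2d]\lesssim Ls\,\mathbb E\tau$. Together with $\mathbb E\tau\lesssim Lq$, this proves (a). $\square$

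### Proof of Proposition 3

*Step 1: the rival rarely exceeds $x$.* Given $\mathcal F$, every finished alternative has $R_i\le x$, and every unfinished one is a long shot against $x$. Replay the rival from this state, and let $\nu_i$ be its number of new observations of $i$. If $R_I>x$, then some long shot has posterior mean above $x$ after $\nu_i$ new observations. Proposition 1(a) and (2) give

$$\mathbb P\{R_I>x\mid\mathcal F\}\le\frac{C_5}A\sum_i\frac{\mathbb E[\nu_i\mid\mathcal F]}{L_i}\le\frac{C_5}A,$$

where $C_5$ does not depend on $A$. Fix $A\ge\max\{100,16(T_1+1),2C_5\}$. Because $D$ is $\mathcal F$-measurable,

$$\mathbb ED\le2\,\mathbb E\big[D\,\mathbf 1_{\{R_I\le x\}}\big].\tag{16}$$

*Step 2: excursions that the rival has not seen.* We now reveal the rival's entire history first, including $R_I$, and then follow the search. Call a step *fresh* if it reads only entries that the rival did not read.

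The rival reads at most $N_i$ entries for $i\ne I$ and finishes $I$. So every step is either fresh or entirely read by the rival, and the steps that are not fresh have total duration at most $3/4$. Once an alternative has had a fresh step, all its later steps are fresh. Given everything revealed so far, a fresh step has its usual posterior predictive distribution.

The levels of successive runs are nonincreasing. The fresh part of a run splits into consecutive excursions, each starting at an index no lower than the level of the run. Indeed, a step that ends the run also ends the current excursion.

We *count* the excursions belonging to runs whose level is at least $R_I$. These runs form an initial segment of the search, and their number is bounded. For a counted excursion $e$, write $i(e),U_e,s_e,q_e,\beta_e'$ for its alternative and its parameters.

If a counted excursion succeeds, its alternative has the largest index, the search stops, and $y\ge R_I+s_e$. In particular, at most one succeeds. Proposition 2(b) gives

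$$\mathbb E\sum_es_eq_e\lesssim\mathbb E(y-R_I)^+.\tag{17}$$

*Step 3: a potential.* For each completed counted excursion, define the process

$$d_e=\mathbb E\big[(U_e-R_{i(e)})^+\mid\text{the search's observations so far}\big]+\beta'_e.$$

It changes only on fresh steps of $i(e)$. It is therefore a martingale, even with the rival's history revealed. Let $\tilde D=\min_ed_e$, let $t$ be the total duration of the completed counted excursions, and set

$$\Psi=t^2\tilde D,$$

with $\Psi=0$ initially. The potential does not change between counted excursions. We freeze it when the counted runs end.

Consider one counted excursion, with parameters $\Delta,s,q$ and outcome $\bar\tau,d$. Expectations in this step are conditional on its start. If it is the first, then the expected increase of $\Psi$ is $\mathbb E[\bar\tau^2d]\lesssim sq$.

Otherwise, take an earlier excursion attaining $\tilde D$, and let $d^\circ$ be the value of its process after the current excursion. Then $\mathbb Ed^\circ=\tilde D$, and the new minimum satisfies $\tilde D'\le\min(d^\circ,d)$. Put $\epsilon=\min(\tilde D,\Delta)$.

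If the earlier excursion was on a different alternative, then $d^\circ=\tilde D$. If it was on the same alternative, its term $\beta'_e$ is at least $\Delta$, because bonuses decrease. In that case $d^\circ\ge\Delta$ and $\epsilon=\Delta$. In both cases $d^\circ\ge\epsilon$, and Proposition 2(a) gives

$$\mathbb E[\bar\tau\tilde D']\lesssim\epsilon q,\qquad\mathbb E[\bar\tau^2\tilde D']\lesssim sq.$$

Furthermore,

$$\mathbb E[\tilde D-\tilde D']\ge\mathbb E(d^\circ-d)^+\ge\frac\epsilon2\,\mathbb P\{d\le\epsilon/2\}\ge0.$$

The increase of $\Psi$ is $t^2(\tilde D'-\tilde D)+2t\bar\tau\tilde D'+\bar\tau^2\tilde D'$. If $\epsilon<C_*s$, its expectation is $\lesssim(1+t)sq$. If $\epsilon\ge C_*s$, Proposition 2(c) shows that its expectation is at most

$$sq\Big[-C_6^{-1}(t\epsilon/s)^2+C_6(t\epsilon/s)+C_6\Big]\lesssim sq$$

for a constant $C_6$.

Since $t\le T_3+1$, we may sum over excursions and use (17). For $T_3\ge2$, the final potential satisfies

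$$\mathbb E\Psi\lesssim T_3\,\mathbb E(y-R_I)^+.\tag{18}$$

*Step 4: conclusion.* Suppose that $D>0$ and $R_I\le x$. No finished alternative has index $x$, since otherwise $D=0$. The search therefore lasted for duration at least $T_3$, and every run had level at least $x\ge R_I$.

All fresh steps then belong to counted excursions, so $t\ge T_3-3/4\ge T_3/2$. Every $U_e$ is at least $x$, so $\tilde D\ge D$. Thus $\Psi\ge(T_3/2)^2D$ on this event. By (16) and (18),

$$\mathbb ED\lesssim T_3^{-1}\,\mathbb E(y-R_I)^+,$$

with an implied constant that does not depend on $T_3$. Taking $T_3$ large completes the proof. $\square$
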